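\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\tn}{\wh{\theta}_{n}}
\newcommand{\rn}{\wh{\rho}_{n}}
\newcommand{\dn}{\wh{D}_{n}}
\newcommand{\ek}{\wh{\veps}_{k}}
\newcommand{\eek}{\wh{\veps}_{k-1}}
\newcommand{\oexp}{o_{\mathrm{e}}}
\newcommand{\ind}{\mathrm{I}}
\newcommand{\hyp}[1]{\textup{\textbf{(#1)}}}

\numberwithin{equation}{section}

\begin{document}

\title[Moderate deviations for the Durbin-Watson statistic]{A short proof of the moderate deviation principle for the Durbin-Watson statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

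\begin{abstract}
We give an elementary proof of the moderate deviation principles of Bitseki Penda, Djellout and Pro\"ia for the least squares estimators and the Durbin-Watson statistic in a stable autoregression with autoregressive errors. The noise is truncated once, before it enters the recursion. After that, the bounded differences inequality and the G\"artner-Ellis theorem suffice. The same argument covers Gaussian noise and noise satisfying a Chen-Ledoux type condition, which is needed for the square of the noise only, and no longer for its fourth power. We also show that a regularity assumption on the scale, implicit in the original proof of the second case, cannot be omitted.
\end{abstract}

\maketitle

\section{Introduction}

This paper revisits the moderate deviation principles obtained by Bitseki Penda, Djellout and Pro\"ia \cite{BDP}, with the aim of deriving all of them from one short argument. The model is defined, for $n \geq 1$, by
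\begin{equation}
\label{AR}
X_n = \theta X_{n-1} + \veps_n, \qquad \veps_n = \rho\,\veps_{n-1} + V_n,
\end{equation}
where $|\theta|<1$, $|\rho|<1$, and the $V_n$ are independent and identically distributed, centered, with variance $0<\sigma^2<\infty$. The least squares estimator of $\theta$ and its residuals are
\begin{equation*}
\tn = \frac{\sum_{k=1}^{n} X_k X_{k-1}}{\sum_{k=1}^{n} X_{k-1}^2}, \qquad \ek = X_k - \tn X_{k-1} \quad (0 \leq k \leq n).
\end{equation*}
We put $X_k=0$ for $k<0$, so that $\wh{\veps}_0 = X_0$ as in \cite{BP}. The serial correlation estimator and the Durbin-Watson statistic are then
\begin{equation*}
\rn = \frac{\sum_{k=1}^{n} \ek\, \eek}{\sum_{k=1}^{n} \eek^{\,2}}, \qquad \dn = \frac{\sum_{k=1}^{n} (\ek - \eek)^2}{\sum_{k=0}^{n} \ek^{\,2}}.
\end{equation*}
A ratio whose denominator vanishes may be given any value.

Durbin and Watson \cite{DW} designed $\dn$ to detect correlated errors in a regression. Its bias in the presence of lagged regressors was noticed by Malinvaud \cite{Malinvaud} and by Nerlove and Wallis \cite{NW}. For the model \eqref{AR}, Bercu and Pro\"ia \cite{BP} proved the almost sure convergence and the asymptotic normality of the three statistics. Moderate deviations followed in \cite{BDP}, by two separate routes. The Gaussian case rests on the martingale theorem of Worms \cite{Worms}. The case of a Chen-Ledoux type condition \cite{Chen}, \cite{Ledoux} uses a two-parameter truncation, the martingale theorems of Puhalskii \cite{Puhalskii} and Djellout \cite{Djellout}, an inequality of Bercu and Touati \cite{BT}, and moderate deviations for independent sums \cite{EL} and for Markov chains \cite{DG}. Jiang, Yang and Yu \cite{JYY} adapted this scheme to parameters approaching the unit circle. A different approach to empirical covariances, by $m$-dependent approximation and under Gaussian integrability, is that of Djellout, Guillin and Wu \cite{DGW} and Pro\"ia \cite{Proia}.

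None of these results is used below. The idea is to truncate the noise at a level $\tau_n$ with $\tau_n^2 = o(\sqrt{n}/b_n)$, where $b_n$ is the scale of the deviations, and to run the recursion with the truncated noise. A deterministic inequality bounds the resulting error by the sum of the discarded squares, and it disposes of all initial and boundary terms as well. In the truncated model the Yule-Walker equations hold without remainder, and the autocovariances have bounded differences. The Laplace transform required by the G\"artner-Ellis theorem can then be computed in a few lines.

The individual devices are classical. Truncation near $\sqrt{n}/b_n$ with a Chernoff bound for the discarded part comes from the theory of independent sums \cite{Ledoux}, \cite{EL}. Exponential martingales are the usual way to moderate deviations for martingales \cite{Dembo}, \cite{Puhalskii}. The reduction of the estimators to two martingales is due to \cite{BP}, and our last step is an instance of the delta method, see \cite{GZ}.

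\medskip

Section 2 states the result for Gaussian noise and Section 3 the results under the Chen-Ledoux type condition. Section 4 contains the proofs. We first record the limits found in \cite{BP},
\begin{equation*}
\theta^* = \frac{\theta+\rho}{1+\theta\rho}, \qquad \rho^* = \theta\rho\,\theta^*, \qquad D^* = 2(1-\rho^*),
\end{equation*}
and the asymptotic variances
\begin{equation}
\label{Var}
\sigma_\theta^2 = \frac{1-\theta\rho}{1+\theta\rho}\big(1-(\theta^*)^2\big), \qquad \sigma_\rho^2 = (\theta\rho)^2\sigma_\theta^2 + (\theta^*)^2\big(1-(\theta\rho)^2\big),
\end{equation}
\begin{equation}
\label{Gamma}
\sigma_D^2 = 4\sigma_\rho^2, \qquad \Gamma = \begin{pmatrix} \sigma_\theta^2 & \theta\rho\,\sigma_\theta^2 \\ \theta\rho\,\sigma_\theta^2 & \sigma_\rho^2 \end{pmatrix}.
\end{equation}
The identity $1-(\theta^*)^2 = (1-\theta^2)(1-\rho^2)/(1+\theta\rho)^2$ shows that $|\theta^*|<1$ and that these expressions agree with those of \cite{BP} and \cite{BDP}.

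\medskip

\noindent{\bf Notations.} \textit{Throughout, $(b_n)$ is a positive sequence with $b_n \to \infty$ and $b_n/\sqrt{n} \to 0$. We set
\begin{equation*}
t_n = \frac{b_n}{\sqrt{n}}, \qquad a_n = b_n\sqrt{n}, \qquad \text{so that} \qquad a_n = n t_n, \qquad b_n^2 = t_n a_n = n t_n^2.
\end{equation*}
Events $E_n$ are called \textnormal{negligible} if $b_n^{-2}\log \dP(E_n) \to -\infty$. We write $U_n = \oexp(c_n)$ if the events $\{\Vert U_n \Vert > \delta c_n\}$ are negligible for every $\delta>0$. A prime denotes transposition. Given a positive semidefinite matrix $\Sigma$, we say that a sequence satisfies $\mathrm{LDP}(\Sigma)$ if it satisfies the large deviation principle with speed $b_n^2$ and good rate function
\begin{equation*}
I_\Sigma(x) = \sup_{u} \Big( u'x - \frac{1}{2}\, u'\Sigma u \Big).
\end{equation*}
When $\Sigma$ is invertible, $I_\Sigma(x) = x'\Sigma^{-1}x/2$. The letter $C$ stands for constants that do not depend on $n$.}

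\section{On moderate deviations for Gaussian noise}

We ask for the existence of $c>0$ such that

\medskip
\noindent\hyp{G.1} \quad $\dE\big[\exp(cV_1^2)\big] < \infty$,

\smallskip
\noindent\hyp{G.2} \quad $\dE\big[\exp(cX_0^2)\big] < \infty$ \ and \ $\dE\big[\exp(c\,\veps_0^2)\big] < \infty$.
\medskip

\noindent A normally distributed noise satisfies \hyp{G.1}, so the next statement contains Theorems 2.1, 2.2 and 2.3 of \cite{BDP}.

\begin{thm}
\label{THM_G}
Under \hyp{G.1} and \hyp{G.2},
\begin{enumerate}
\item[(i)] $\dfrac{\sqrt{n}}{b_n}\big(\tn - \theta^*\big)$ satisfies $\mathrm{LDP}(\sigma_\theta^2)$;
\smallskip
\item[(ii)] $\dfrac{\sqrt{n}}{b_n}\begin{pmatrix} \tn - \theta^* \\ \rn - \rho^* \end{pmatrix}$ satisfies $\mathrm{LDP}(\Gamma)$, and $\dfrac{\sqrt{n}}{b_n}\big(\rn - \rho^*\big)$ satisfies $\mathrm{LDP}(\sigma_\rho^2)$;
\smallskip
\item[(iii)] $\dfrac{\sqrt{n}}{b_n}\big(\dn - D^*\big)$ satisfies $\mathrm{LDP}(\sigma_D^2)$.
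\end{enumerate}
\end{thm}

\begin{rem}
By \eqref{Var}, $\det(\Gamma) = \sigma_\theta^2(\theta^*)^2(1-(\theta\rho)^2)$, which vanishes exactly when $\theta = -\rho$. That case is included in the theorem and needs no separate treatment.
\end{rem}

\begin{proof}
See Sections 4.1 to 4.3.
\end{proof}

\section{On moderate deviations for noise of Chen-Ledoux type}

We now replace the exponential moments by the following conditions.

\medskip
\noindent\hyp{CL.1} \quad $b_n^{-2} \log\big( n\,\dP(V_1^2 > b_n\sqrt{n}) \big) \longrightarrow -\infty$.

\smallskip
\noindent\hyp{CL.2} \quad $X_0^2 + \veps_0^2 = \oexp(b_n\sqrt{n})$.
\medskip

\noindent These are the hypotheses of \cite{BDP} for the exponent $a=2$. That paper also imposes them for $a=4$, that is, with fourth powers in place of squares. We call the scale \emph{regular} if
\begin{equation}
\label{Reg}
t_n \leq C t_m \qquad \text{for all } m \leq n.
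\end{equation}
This holds whenever $b_n/\sqrt{n}$ is nonincreasing, which is the customary setting for Chen-Ledoux conditions \cite{Ledoux}, \cite{EL}.

\begin{rem}
\label{REM_GCL}
Since $b_n^2 + \log n = o(a_n)$, Markov's inequality shows that \hyp{G.1} and \hyp{G.2} imply \hyp{CL.1} and \hyp{CL.2}. By contrast, Gaussian noise violates the condition with $a=4$ when $b_n = n^\alpha$ and $\alpha \geq 1/6$. Removing that condition is what allows a common proof.
\end{rem}

\begin{thm}
\label{THM_CL}
On a regular scale, \hyp{CL.1} and \hyp{CL.2} imply all the conclusions of Theorem \ref{THM_G}.
\end{thm}

Theorems 3.1, 3.2 and 3.3 of \cite{BDP} are worded for any increasing $(b_n)$. Regularity enters their proof through the appeal to \cite{EL}, which provides a constant $C$ such that
\begin{equation}
\label{Four}
\text{the events } \Big\{ \sum_{k=1}^n V_k^4 > Cn \Big\} \text{ are negligible.}
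\end{equation}
Remark 3.4 of \cite{BDP} singles out \eqref{Four} as what that proof needs from the case $a=4$. Under this assumption our argument applies to every scale.

\begin{thm}
\label{THM_FOUR}
On any scale, \eqref{Four} and \hyp{CL.2} imply all the conclusions of Theorem \ref{THM_G}.
\end{thm}

If neither \eqref{Reg} nor \eqref{Four} is assumed, the three statements are false.

\begin{prop}
\label{PROP_CEX}
Let $\theta=\rho=1/2$ and $X_0=\veps_0=0$. There exist an increasing scale $(b_n)$ and a noise satisfying \hyp{CL.1}, even with $V_1^4$ in place of $V_1^2$, for which every conclusion of Theorem \ref{THM_G} fails.
\end{prop}

\begin{proof}
Theorem \ref{THM_CL} is proved in Sections 4.1 to 4.3. Theorem \ref{THM_FOUR} and Proposition \ref{PROP_CEX} are proved in Section 4.4.
\end{proof}

\section{Proofs of the main results}

We quote two standard facts. The first is the G\"artner-Ellis theorem for a quadratic limit, combined with the invariance of large deviation principles under exponential equivalence \cite[Theorems 2.3.6 and 4.2.13]{DZ}.

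\begin{thm}[G\"artner-Ellis]
\label{THM_GE}
Let $U_n$ be random vectors in $\dR^d$ such that $b_n^{-2}\log \dE[\exp(b_n^2\, u'U_n)] \to u'\Sigma u/2$ for all $u \in \dR^d$. Then every sequence of the form $U_n + \oexp(1)$ satisfies $\mathrm{LDP}(\Sigma)$.
\end{thm}

The second is the Laplace transform version of the bounded differences inequality \cite{McDiarmid}, in which the lower bound is Jensen's inequality.

\begin{thm}[McDiarmid]
\label{THM_BD}
Let $f$ be a function of $n$ independent random variables that changes by at most $c$ when any one of them is modified. Then
\begin{equation*}
0 \leq \log \dE[e^{f}] - \dE[f] \leq nc^2/8.
\end{equation*}
\end{thm}

\subsection{Choice of the truncation level}

The following lemma is the only place where the tail of the noise plays a role.

\begin{lem}
\label{LEM_TRUNC}
Under the hypotheses of Theorem \ref{THM_G} or of Theorem \ref{THM_CL}, there is a sequence $\tau_n \to \infty$ with $t_n\tau_n^2 \to 0$ such that $T_n = \sum_{k=1}^n V_k^2\,\ind_{\{|V_k|>\tau_n\}}$ satisfies
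\begin{equation*}
\dE[T_n] = o(a_n) \qquad \text{and} \qquad T_n = \oexp(a_n).
\end{equation*}
\end{lem}

\begin{proof}
Write $\xi = V_1^2$. We claim that, for each $\lambda \geq 0$,
\begin{equation}
\label{Tail}
\lim_{x \to \infty}\ \sup_{n \,:\, a_n \geq x}\ x^2 e^{\lambda t_n x}\, \dP(\xi > x) = 0.
\end{equation}
Let $m+1$ be the first index with $a_{m+1} \geq x$. Then $m \to \infty$ with $x$, and the supremum only involves $n>m$. Under \hyp{G.1}, the claim follows from $\dP(\xi>x) \leq Ce^{-cx}$ and $t_n \to 0$. On a regular scale, $a_m < x \leq a_{m+1} \leq Ca_m$, so that $x^2 \leq Cmb_m^2$ and $t_nx \leq Cb_m^2$. The supremum is then at most $Cb_m^2 e^{\lambda Cb_m^2}\, m\,\dP(\xi > a_m)$, which tends to $0$ by \hyp{CL.1}.

Fix $\eta>0$ and let $x_n = \eta/t_n$. By \eqref{Tail} with $\lambda=0$, we have $\dP(\xi>x) = o(x^{-2})$, hence
\begin{equation}
\label{Est1}
\dE\big[\xi\,\ind_{\{\xi > x_n\}}\big] = x_n\dP(\xi>x_n) + \int_{x_n}^\infty \dP(\xi>x)\,dx = o(t_n).
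\end{equation}
By \eqref{Tail} with $\lambda = 1/\eta$, applied at the points $x=jx_n$,
\begin{equation}
\label{Est2}
\dE\big[e^{\xi/x_n}\,\ind_{\{x_n < \xi \leq a_n\}}\big] \leq \sum_{1 \leq j \leq a_n/x_n} e^{j+1}\,\dP(\xi > jx_n) \leq \sum_{j \geq 1}\frac{o(1)}{(jx_n)^2} = o(t_n^2),
\end{equation}
the $o(1)$ being uniform in $j$. As $\eta$ is arbitrary, \eqref{Est1}, \eqref{Est2} and $x_n \to \infty$ remain true when $\eta = \eta_n$ tends to $0$ slowly enough. Take $\tau_n^2 = x_n = \eta_n/t_n$. Then \eqref{Est1} gives $\dE[T_n] = o(a_n)$. For $\delta>0$, Chernoff's bound applied to the terms of $T_n$ not exceeding $a_n$ gives
\begin{align*}
\dP(T_n > \delta a_n) & \leq n\,\dP(\xi > a_n) + e^{-\delta a_n/x_n}\big(1+o(t_n^2)\big)^n \\
& \leq n\,\dP(\xi > a_n) + \exp\big(-\delta b_n^2/\eta_n + o(b_n^2)\big).
\end{align*}
We conclude by \hyp{CL.1}, which holds in both cases by Remark \ref{REM_GCL}.
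\end{proof}

\subsection{The truncated model}

The objects introduced here depend on $n$, which we omit from the notation. For $1 \leq k \leq n$, let
\begin{equation*}
W_k = V_k\,\ind_{\{|V_k| \leq \tau_n\}} - \dE\big[V_k\,\ind_{\{|V_k| \leq \tau_n\}}\big],
\end{equation*}
and let $W_k=0$ for all other $k \in \dZ$. Thus $|W_k| \leq 2\tau_n$ and $\dE[W_1^2] \to \sigma^2$. Put
\begin{equation*}
s = \theta+\rho, \qquad p = \theta\rho, \qquad \psi_j = \sum_{i=0}^{j}\theta^i\rho^{j-i}, \qquad \kappa = \sum_{j \geq 0}|\psi_j|.
\end{equation*}
The $\psi_j$ decay geometrically, and convolution with $\psi$ has norm at most $\kappa$ on $\ell^1$, $\ell^2$ and $\ell^\infty$. The sequence $Y = \psi * W$ vanishes for $k \leq 0$, is bounded by $2\kappa\tau_n$, and solves
\begin{equation}
\label{Rec}
Y_k - sY_{k-1} + pY_{k-2} = W_k \qquad (k \in \dZ).
\end{equation}
Define
\begin{equation*}
\gamma_h = \sum_{k \in \dZ} Y_kY_{k-h}, \qquad Z = \begin{pmatrix} M \\ N \end{pmatrix} = \sum_{k=1}^n \begin{pmatrix} Y_{k-1} \\ Y_{k-2} \end{pmatrix} W_k.
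\end{equation*}
Since $|Y_{n+j}| \leq 2\tau_n\sum_{i \geq j}|\psi_i|$ for $j \geq 0$, we have $\sum_{k \geq n-1}Y_k^2 \leq C\tau_n^2$, and therefore
\begin{equation}
\label{Edge}
\Big| \sum_{k=1}^n Y_{k-i}Y_{k-j} - \gamma_{|i-j|} \Big| \leq C\tau_n^2 \qquad (0 \leq i,j \leq 2).
\end{equation}
Multiplying \eqref{Rec} by $Y_{k-1}$, $Y_{k-2}$ or $Y_k$ and summing over $\dZ$, we obtain the Yule-Walker equations
\begin{equation}
\label{YW}
\begin{gathered}
(1+p)\gamma_1 - s\gamma_0 = M, \qquad \gamma_2 - s\gamma_1 + p\gamma_0 = N, \\
\gamma_0 - s\gamma_1 + p\gamma_2 = \sum_{k=1}^n Y_kW_k.
\end{gathered}
\end{equation}
The right-hand sides have expectations $0$, $0$ and $n\dE[W_1^2]$. Solving this linear system, with $s = (1+p)\theta^*$, shows that $\dE[\gamma_h]/n \to \ell_h$, where
\begin{equation}
\label{Ell}
\ell_0 = \frac{\sigma^2}{(1-p^2)(1-(\theta^*)^2)}, \qquad \ell_1 = \theta^*\ell_0, \qquad \ell_2 = (s\theta^*-p)\,\ell_0.
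\end{equation}

We first compare the truncated model with the original one.

\begin{lem}
\label{LEM_COMP}
For $0 \leq i,j \leq 2$, the sums $S_{ij} = \sum_{k=1}^n X_{k-i}X_{k-j}$ satisfy
\begin{equation*}
S_{ij} = \gamma_{|i-j|} + \oexp(a_n).
\end{equation*}
\end{lem}

\begin{proof}
By \eqref{AR}, we have $X_k - sX_{k-1} + pX_{k-2} = W_k + d_k$ for all $k \leq n$, where
\begin{equation*}
d_0 = X_0, \qquad d_1 = V_1 - W_1 + \rho(\veps_0 - X_0), \qquad d_k = V_k - W_k \quad (2 \leq k \leq n),
\end{equation*}
and $d_k=0$ otherwise. Hence $X_k = Y_k + z_k$ for $k \leq n$, with $z = \psi * d$. Expanding the products and using \eqref{Edge},
\begin{equation*}
\big|S_{ij} - \gamma_{|i-j|}\big| \leq C\tau_n^2 + 2\Vert Y \Vert_\infty \Vert z \Vert_1 + \Vert z \Vert_2^2 \leq C\big(\tau_n^2 + \tau_n\Vert d \Vert_1 + \Vert d \Vert_2^2\big).
\end{equation*}
Now $V_k - W_k = R_k - \dE[R_k]$, where $R_k = V_k\,\ind_{\{|V_k|>\tau_n\}}$ satisfies $\tau_n|R_k| \leq R_k^2$. For the initial values we use $\tau_n|x| \leq \tau_n^2 + x^2$. This gives
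\begin{equation*}
\big|S_{ij} - \gamma_{|i-j|}\big| \leq C\big(\tau_n^2 + X_0^2 + \veps_0^2 + T_n + \dE[T_n]\big).
\end{equation*}
The right-hand side is $\oexp(a_n)$ by Lemma \ref{LEM_TRUNC} and \hyp{CL.2}, since $\tau_n^2/a_n = t_n\tau_n^2/b_n^2 \to 0$.
\end{proof}

\begin{lem}
\label{LEM_CONC}
For all real numbers $c_0, c_1, c_2$,
\begin{equation}
\label{Conc}
\frac{1}{b_n^2}\log \dE\Big[\exp\Big(t_n^2\sum_{h=0}^2 c_h\gamma_h\Big)\Big] \longrightarrow \sum_{h=0}^2 c_h\ell_h.
\end{equation}
In particular, $\gamma_h/n = \ell_h + \oexp(1)$ for $h=0,1,2$.
\end{lem}

\begin{proof}
Modifying one $W_k$ within $[-2\tau_n, 2\tau_n]$ turns $Y$ into a sequence $\widetilde{Y}$, and changes $\gamma_h$ by at most
\begin{equation*}
\big(\Vert Y \Vert_\infty + \Vert \widetilde{Y} \Vert_\infty\big)\Vert Y - \widetilde{Y} \Vert_1 \leq 16\kappa^2\tau_n^2.
\end{equation*}
By Theorem \ref{THM_BD}, the left-hand side of \eqref{Conc} differs from $\sum_h c_h\dE[\gamma_h]/n$ by at most $Cnt_n^4\tau_n^4/b_n^2 = C(t_n\tau_n^2)^2$, which tends to $0$. This proves \eqref{Conc}. Markov's inequality then gives $\dP(|\gamma_h/n - \ell_h| > \delta) \leq \exp(-\lambda\delta b_n^2 + o(b_n^2))$ for every $\lambda>0$.
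\end{proof}

\begin{lem}
\label{LEM_LAP}
For all $u \in \dR^2$,
\begin{equation*}
\frac{1}{b_n^2}\log \dE\big[\exp(t_n u'Z)\big] \longrightarrow \frac{\sigma^2}{2}\,u'\Lambda u, \qquad \text{where} \quad \Lambda = \ell_0\begin{pmatrix} 1 & \theta^* \\ \theta^* & 1 \end{pmatrix}.
\end{equation*}
\end{lem}

\begin{proof}
Let $v = \sigma^2u'\Lambda u/2$ and $\phi_k = u_1Y_{k-1} + u_2Y_{k-2}$, and write $H = t_nu'Z = t_n\sum_{k=1}^n\phi_kW_k$. For fixed $\alpha>0$, set
\begin{equation*}
K(\alpha) = \sum_{k=1}^n L(\alpha t_n\phi_k), \qquad \text{where} \quad L(y) = \log\dE[e^{yW_1}].
\end{equation*}
As $\phi_k$ is a function of $W_1, \dots, W_{k-1}$, successive conditioning gives
\begin{equation}
\label{Mart}
\dE\big[e^{\alpha H - K(\alpha)}\big] = 1.
\end{equation}
For $|y| \leq Ct_n\tau_n$, we have $|yW_1| \leq 2Ct_n\tau_n^2 \to 0$. Since $W_1$ is centered, Taylor's formula yields $L(y) = (1+o(1))\,\sigma^2y^2/2$ uniformly in this range. Hence, uniformly on the probability space,
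\begin{equation*}
K(\alpha) = (1+o(1))\,\frac{\alpha^2\sigma^2}{2}\,t_n^2\,Q, \qquad \text{where} \quad Q = \sum_{k=1}^n\phi_k^2 \geq 0.
\end{equation*}
By \eqref{Edge}, $Q$ is within $C\tau_n^2$ of $(u_1^2+u_2^2)\gamma_0 + 2u_1u_2\gamma_1$. So \eqref{Conc} gives $b_n^{-2}\log\dE[\exp(\mu t_n^2Q)] \to \mu\,u'\Lambda u$ for every real $\mu$. Squeezing $\lambda K(\alpha)$ between two arbitrarily close multiples of $t_n^2Q$, we get
\begin{equation}
\label{Comp}
\log\dE\big[e^{\lambda K(\alpha)}\big] = b_n^2\big(\lambda\alpha^2v + o(1)\big) \qquad (\lambda \in \dR).
\end{equation}
Let $q>1$ and $1/q + 1/\bar{q} = 1$. H\"older's inequality, with \eqref{Mart} and \eqref{Comp}, gives
\begin{gather*}
\dE[e^H] \leq \dE\big[e^{qH-K(q)}\big]^{1/q}\,\dE\big[e^{\bar{q}K(q)/q}\big]^{1/\bar{q}} = e^{b_n^2(qv+o(1))}, \\
1 = \dE\big[e^{H/q-K(1/q)}\big] \leq \dE[e^H]^{1/q}\,\dE\big[e^{-\bar{q}K(1/q)}\big]^{1/\bar{q}} = \dE[e^H]^{1/q}\,e^{-b_n^2(v/q^2+o(1))}.
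\end{gather*}
All limit points of $b_n^{-2}\log\dE[e^H]$ thus lie in $[v/q, qv]$, and we let $q$ decrease to $1$.
\end{proof}

\subsection{Proof of Theorems \ref{THM_G} and \ref{THM_CL}}

We have $\tn = S_{01}/S_{11}$ and, for $i,j \in \{0,1\}$,
\begin{equation}
\label{Res}
J_{ij} := \sum_{k=1}^n \wh{\veps}_{k-i}\,\wh{\veps}_{k-j} = S_{ij} - \tn\,(S_{i+1,j} + S_{i,j+1}) + \tn^{\,2}\,S_{i+1,j+1}.
\end{equation}
In these terms,
\begin{equation}
\label{Stat}
\rn = \frac{J_{01}}{J_{11}}, \qquad \dn = \frac{J_{00} - 2J_{01} + J_{11}}{X_0^2 + J_{00}}.
\end{equation}
Thus $(\tn, \rn, \dn)$ is a fixed rational function $F$ of the $S_{ij}/n$ and of $X_0^2/n$. Let us evaluate $F$ with $\gamma_{|i-j|}$ in place of $S_{ij}$ and $0$ in place of $X_0$. Then $\tn$ becomes $r = \gamma_1/\gamma_0$, both $J_{00}$ and $J_{11}$ become $\gamma_0(1-r^2)$, and $J_{01}$ becomes $r(r\gamma_1 - \gamma_2)$. The value of $F$ is therefore
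\begin{equation*}
(r,\ rw,\ 2-2rw), \qquad \text{where} \quad w = \frac{r\gamma_1 - \gamma_2}{\gamma_0(1-r^2)}.
\end{equation*}
At the point $((\ell_{|i-j|}), 0)$, the denominators of $F$ are $\ell_0>0$ and $\ell_0(1-(\theta^*)^2)>0$, so $F$ is well defined and Lipschitz on a ball around it. By Lemmas \ref{LEM_COMP} and \ref{LEM_CONC} and \hyp{CL.2}, both arguments of $F$ lie in this ball outside a negligible event, and their distance is $\oexp(a_n/n) = \oexp(t_n)$. Consequently,
\begin{equation}
\label{Transfer}
(\tn,\ \rn,\ \dn) = (r,\ rw,\ 2-2rw) + \oexp(t_n).
\end{equation}

The first two equations of \eqref{YW} can be rewritten as
\begin{equation*}
r - \theta^* = \frac{M}{(1+p)\gamma_0}, \qquad w - p = \frac{rM-N}{(1-r^2)\gamma_0}.
\end{equation*}
Since $rw - \rho^* = p(r-\theta^*) + r(w-p)$, this means that
\begin{equation*}
\frac{1}{t_n}\begin{pmatrix} r-\theta^* \\ rw-\rho^* \end{pmatrix} = A_n\frac{Z}{a_n}, \qquad A_n = \frac{n}{\gamma_0}\begin{pmatrix} 1 & 0 \\ p & r \end{pmatrix}\begin{pmatrix} 1+p & 0 \\ 0 & 1-r^2 \end{pmatrix}^{-1}\begin{pmatrix} 1 & 0 \\ r & -1 \end{pmatrix}.
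\end{equation*}
By Lemma \ref{LEM_CONC}, $A_n = A + \oexp(1)$, where $A$ is obtained by substituting $\ell_0$ for $\gamma_0/n$ and $\theta^*$ for $r$. By Lemma \ref{LEM_LAP} and Markov's inequality for each coordinate, $\dP(\Vert Z \Vert > xa_n) \leq \exp(-b_n^2(x/2-C))$ for all $x>0$ and large $n$. Letting $x$ be arbitrarily large in
\begin{equation*}
\dP\big(\Vert (A_n-A)Z \Vert > \delta a_n\big) \leq \dP\big(\Vert A_n-A \Vert > \delta/x\big) + \dP\big(\Vert Z \Vert > xa_n\big),
\end{equation*}
we see that $(A_n-A)Z = \oexp(a_n)$. Together with \eqref{Transfer}, this gives
\begin{equation}
\label{Lin}
\frac{1}{t_n}\begin{pmatrix} \tn-\theta^* \\ \rn-\rho^* \end{pmatrix} = \frac{AZ}{a_n} + \oexp(1), \qquad \frac{\dn-D^*}{t_n} = -2\,\frac{\rn-\rho^*}{t_n} + \oexp(1).
\end{equation}

For the inner product defined by $\Lambda$, the rows $(1,0)$ and $(\theta^*,-1)$ are orthogonal, with squared norms $\ell_0$ and $\ell_0(1-(\theta^*)^2)$. Hence, by \eqref{Ell}, \eqref{Var} and \eqref{Gamma},
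\begin{equation*}
\sigma^2A\Lambda A' = \begin{pmatrix} 1 & 0 \\ p & \theta^* \end{pmatrix}\begin{pmatrix} \sigma_\theta^2 & 0 \\ 0 & 1-p^2 \end{pmatrix}\begin{pmatrix} 1 & p \\ 0 & \theta^* \end{pmatrix} = \Gamma.
\end{equation*}
As $b_n^2/a_n = t_n$, Lemma \ref{LEM_LAP} and Theorem \ref{THM_GE} show that $BAZ/a_n + \oexp(1)$ satisfies $\mathrm{LDP}(B\Gamma B')$ for any matrix $B$ with two columns. In view of \eqref{Lin}, the choice $B=(1,0)$ gives (i), the identity matrix and $B=(0,1)$ give (ii), and $B=(0,-2)$ gives (iii). \qed

\subsection{Irregular scales}

\begin{proof}[Proof of Theorem \ref{THM_FOUR}]
Only the conclusion of Lemma \ref{LEM_TRUNC} has to be checked, and we keep the notation of its proof. By the law of large numbers, \eqref{Four} forces $\dE[\xi^2]<\infty$. Thus $\dP(\xi>x) = o(x^{-2})$ and \eqref{Est1} holds. The bound $o(t_n^2)$ in \eqref{Est2} holds with the upper cutoff $a_n$ replaced by $1/(\eta t_n)$, because the expectation is then at most $e^{1/\eta^2}\dP(\xi>x_n)$. Choose $\eta_n$ and $\tau_n$ as before. By the same Chernoff bound, the terms of $T_n$ not exceeding $1/(\eta_nt_n)$ add up to $\oexp(a_n)$. The others add up to at most $\eta_nt_n\sum_{k=1}^nV_k^4$, which is at most $C\eta_na_n$ outside a negligible event.
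\end{proof}

\begin{proof}[Proof of Proposition \ref{PROP_CEX}]
Let $n_0=1$, $n_{j+1} = 2^{n_j}$, and $b_n = (2-1/n)\,n_j^{2/5}$ for $n_j \leq n < n_{j+1}$. This sequence increases to infinity and is $O(n^{2/5})$. Let $V_1$ be symmetric, with $\dP(|V_1| = n_j^{1/5}) = n_j^{-2}$ for $j \geq 1$ and the remaining mass at $\pm1$. For $n_j \leq n < n_{j+1}$, we have $a_n \geq n_j^{9/10}$, so that
\begin{equation*}
n\,\dP(V_1^2 > a_n) \leq n\,\dP(V_1^4 > a_n) \leq n_{j+1}\sum_{i>j}n_i^{-2} \leq 2^{1-n_j}.
\end{equation*}
As $b_n^2 \leq 4n_j^{4/5}$, both versions of \hyp{CL.1} hold.

Now let $n = n_j$ be large and $m = \lceil n^{7/10} \rceil$. Let $E_n$ be the event that $V_1, \dots, V_m$ have modulus $n^{1/5}$ and signs $+,+,-,-,+,+,\dots$, and that $\sum_{m<k \leq n}V_k^2 \leq 2\sigma^2n$. By independence and Markov's inequality,
\begin{equation*}
\dP(E_n) \geq \tfrac{1}{2}(2n^2)^{-m} = e^{-o(b_n^2)}.
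\end{equation*}
Here $X = \psi * V$, with $V_k=0$ for $k \leq 0$. On $E_n$, both $\max_{k \leq n}V_k^2$ and $\sum_{k \leq n}(V_k+V_{k-2})^2$ are $O(n)$, hence so are $\max_{k \leq n}X_k^2$ and $\sum_{k \leq n}(X_k+X_{k-2})^2$. On the other hand, $V_k = X_k - X_{k-1} + X_{k-2}/4$ gives $9S_{11} \geq \sum_{k \leq m}V_k^2 \geq n^{11/10}$. It follows that $S_{00} \sim S_{11} \sim S_{22}$, that $S_{02} = O(S_{11})$, and, by the Cauchy-Schwarz inequality, that
\begin{equation*}
S_{01} + S_{12} = \sum_{k=1}^n X_{k-1}(X_k+X_{k-2}) = o(S_{11}), \qquad S_{01} - S_{12} = X_nX_{n-1} = o(S_{11}).
\end{equation*}
By \eqref{Res} and \eqref{Stat}, $(\tn,\rn,\dn) \to (0,0,2)$ uniformly on $E_n$, whereas $(\theta^*,\rho^*,D^*) = (4/5, 1/5, 8/5)$. Along $(n_j)$, each of the three normalized statistics thus has modulus at least $1$ with probability $e^{-o(b_n^2)}$. This contradicts the large deviation upper bound in (i), (ii) and (iii).
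\end{proof}

\end{document}
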